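# Offline KL-Regularized Reinforcement Learning in Polynomial Time under Realizability Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuning an agent on transitions logged by its reference policy is an offline KL-regularized reinforcement learning problem in which values must be approximated. Existing value-based guarantees need more than a class containing the optimal function $Q^*$: they assume Bellman completeness, strong coverage, a model of density ratios, or a simulator. We show that none of these is needed. Let $H$ be the effective horizon and $\beta$ the temperature. In every discounted Markov decision process, the soft Bellman operator contracts an explicit divergence averaged over the occupancy of the reference policy. Consequently, if $Q^*$ is linear in $d$ known features, an $\epsilon$-optimal policy can be computed from reference transitions in time polynomial in $d$, $H$, $1/\epsilon$ and the number of actions, with degree $O(1+H/\beta)$. This degree is optimal up to a constant factor for statistical query algorithms, which need $d^{\Omega(H/\beta)}$ queries, although a sample size linear in $d$ suffices. Finally, for $\beta\ge4H/3$, fitted soft Q-iteration with a log loss converges globally on every convex class containing $Q^*$. With the squared loss it can lose a constant fraction of $H$.

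## 1 Introduction

In KL-regularized reinforcement learning (RL), a policy earns reward and pays $\beta$ times its KL divergence from a reference policy $\pi_{\rm ref}$. The cheapest data for this objective come from $\pi_{\rm ref}$ itself. Liu (2026) showed that such data cover the regularized optimum $\pi^*$ up to a power law, even under stochastic transitions. The exponent is governed by
$$B=H/\beta ,$$
and it follows that tabular problems can be learned with no coverage assumption. The state spaces met in fine-tuning are far too large for tables. We ask whether reference data still suffice, for an efficient algorithm, when the learner knows only a function class that contains $Q^*$.

Coverage does not settle this question, for two reasons. First, coverage and realizability together do not in general permit learning from a polynomial number of transitions (Foster et al., 2022). Each regression in fitted value iteration can move the error to the places where the next backup amplifies it. Second, there is the cost of computation. With whole trajectories one can evaluate policies by importance sampling, but one must then search the class. Without regularization, RL with a linear $Q^*$ is computationally hard (Kane et al., 2022).

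We answer the question positively at every fixed $B$ (Table 1). The main tool is a contraction of the soft Bellman optimality operator *on average over the data distribution* (Theorem 1). It reduces each step of value iteration to one moment inequality, which is a polynomial of degree $O(1+B)$ in the unknown $Q^*$. Boosting enforces this inequality. The result is a sample bound for arbitrary classes (Theorem 6) and a polynomial-time algorithm for linear ones (Theorem 7). A construction from linear codes shows that the degree must grow linearly in $B$ for statistical query algorithms (Theorem 8). At large temperatures boosting is unnecessary, and a change of loss is enough to make fitted soft Q-iteration converge (Theorem 9).

**Table 1.** Results for independent reference transitions. Here $q<2B+3$ and $\Lambda=16qH^3/\epsilon$. The confidence level and a polynomial factor in the number of actions are omitted.

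| Class containing $Q^*$ | Upper bound | Negative result |
|---|---|---|
| pseudo-dimension $d$ | $d\Lambda^{O(q)}$ samples for every $\beta$ (Theorem 6) | |
| linear, dimension $d$ | time $(d\Lambda)^{O(q)}$ for every $\beta$ (Theorem 7) | $d^{\Omega(B)}$ statistical queries (Theorem 8) |
| convex | log-loss iteration converges for $\beta\ge4H/3$ (Theorem 9) | squared-loss iteration can fail at every fixed $B$ (Proposition 10) |

## 2 Related work

**Offline KL-regularized RL.** Hao et al. (2026) and Liu (2026) treat tabular models. Uehara et al. (2023) allow function approximation, assuming partial coverage and a second class that realizes a dual function. The closest work is that of van der Laan and Kallus (2025a), who prove convergence of soft fitted Q-iteration without completeness. They reweight each regression by an estimated occupancy ratio and anneal the temperature. They assume that the ratios are estimated accurately and that the $L^2$ norm controls the sup norm on the class. We need neither assumption, but our data must come from $\pi_{\rm ref}$. Foster et al. (2025) learn under a linear soft $Q^*$ by online exploration with resets to visited states.

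**Realizability without regularization.** Chen and Jiang (2019) conjectured that realizability and concentrability are insufficient offline, and Foster et al. (2022) proved it. Linear realizability does not prevent exponential lower bounds (Wang et al., 2021; Weisz et al., 2021). Xie and Jiang (2021) obtain a positive result under a stronger condition on the data and the kernel, by comparing all pairs of functions in the class. Zhan et al. (2022) assume realizable density ratios.

**Contraction and the choice of loss.** Policy evaluation contracts in $L^2$ of the policy's own distribution (Tsitsiklis and Van Roy, 1997), and Theorem 1 is an analogue for regularized control. Earlier extensions to control include a condition on feature covariances (Melo et al., 2008) and weighted $L^p$ norms with $p$ above a threshold depending on the weights (Yang et al., 2026). Our order $q$ depends only on $B$. Log losses give smaller bounds under completeness (Ayoub et al., 2024) and work well empirically (Farebrother et al., 2024). In our setting the loss decides whether the method is consistent.

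**Boosting and statistical queries.** Our inner loop is the boosting procedure of multicalibration (Hébert-Johnson et al., 2018; Deng et al., 2023). Deriving tests from the loss to be controlled follows Gopalan et al. (2023). Tests of Bellman residuals appear in Zanette and Wainwright (2022) and van der Laan and Kallus (2025b). Our lower bound uses the orthogonality argument of Blum et al. (1994) and hides a signal by matching moments, as in Diakonikolas et al. (2017). The new ingredients are the contraction, which identifies a sufficient test of low degree, and a moment-matching construction that satisfies the soft Bellman equation.

## 3 Preliminaries

**Regularized MDPs.** We use the model of Liu (2026). The state space is finite, and its size enters none of our upper bounds. Each state has at most $A$ actions, and $\mathcal Z$ is the set of state-action pairs $z=(s,a)$. The kernel is $P$, the mean reward is $r$, the initial law is $\rho$, the discount is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. The reference policy has full support. For $Q\in[0,H]^{\mathcal Z}$ put
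$$V_Q(s)=\beta\log\sum_a\pi_{\rm ref}(a|s)e^{Q(s,a)/\beta},\qquad \pi_Q=\pi_{\rm ref}\,e^{(Q-V_Q)/\beta}.$$
The value $V^\pi$ is the expected discounted sum of $r-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})$. It is maximized by $\pi^*=\pi_{Q^*}$, where $Q^*$ is the unique solution of $Q=r+\gamma PV_Q$. We write $\mathrm{SubOpt}(\pi)=V^*(\rho)-V^\pi(\rho)$.

**Occupancies.** Let $\mu^\pi=(1-\gamma)\sum_t\gamma^t\,\mathbb P^\pi(z_t=\cdot)$, with $\mu=\mu^{\pi_{\rm ref}}$ and $\mu^*=\mu^{\pi^*}$. The norm $\|\cdot\|_p$ for functions on $\mathcal Z$ is that of $L^p(\mu)$. Shifting time by one step gives, for every function $g\ge0$ of the state,
$$\gamma\,\mathbb E_\mu Pg\le\mathbb E_\mu g. \tag{1}$$
For stationary $\pi$, the path-KL identity (Liu, 2026, Lemma 1) and the chain rule give
$$\mathrm{SubOpt}(\pi)=\beta H\,\mathbb E_{\mu^\pi}\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi^*(\cdot|s)\big). \tag{2}$$

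**Data.** The learner knows $\gamma$, $\beta$ and $\pi_{\rm ref}$, but not $P$, $r$ or $\rho$. It receives independent tuples $(z,R,s')$ with $z\sim\mu$, $s'\sim P(\cdot|z)$, and $R\in[0,1]$ of conditional mean $r(z)$. A reference rollout that stops with probability $1-\gamma$ after each step supplies one such tuple, namely its last transition. An unadorned $\mathbb E$ is over a fresh tuple. Throughout, $\epsilon\in(0,1]$, $\delta\in(0,1/2]$, and $c$ denotes absolute constants.

**Costs.** We represent $Q$ by the cost $u=2-Q/H$, which lies in $\mathcal U=[1,2]^{\mathcal Z}$. In these coordinates the soft value, the regression target and the Bellman operator are
$$\mathsf Mu(s)=-\frac1B\log\sum_a\pi_{\rm ref}(a|s)e^{-Bu(s,a)},\qquad Y_u=(1-\gamma)(2-R)+\gamma\,\mathsf Mu(s'),\qquad \mathcal Tu(z)=\mathbb E[Y_u|z].$$
All three take values in $[1,2]$. The optimal cost satisfies $u^*=\mathcal Tu^*$, and the policy of $u$ is $\pi_u=\pi_{\rm ref}\,e^{B(\mathsf Mu-u)}$.

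## 4 Contraction under the reference occupancy

Let $q$ be the least even integer with $q\ge2B+1$. We use two divergences,
$$\Phi_q(u,v)=\frac{(u-v)^q}{v^{q-1}},\qquad \Phi_{\log}(u,v)=u\log\frac uv-u+v .$$
The first is the $\chi^q$ divergence of Vajda (1973). Call $\Phi$ *admissible* if $\Phi=\Phi_q$, or if $\Phi=\Phi_{\log}$ and $B\le3/4$. Put
$$D(u,v)=\mathbb E_\mu\Phi(u(z),v(z)),\qquad\lambda=1-\frac1{2H}.$$

**Theorem 1 (contraction).** For every MDP, reference policy, temperature and admissible $\Phi$,
$$D(\mathcal Tu,\mathcal Tv)\le\lambda\,D(u,v)\qquad\text{for all }u,v\in\mathcal U .$$

The transitions are handled by convexity and (1). The main step concerns the actions.

**Lemma 2 (soft minimum).** For admissible $\Phi$, all $u,v\in\mathcal U$ and every state $s$,
$$\Phi(\mathsf Mu(s),\mathsf Mv(s))\le\sum_a\pi_{\rm ref}(a|s)\,\Phi(u(s,a),v(s,a)).$$

The constant on the right is exactly one, so nothing compounds over the horizon. The soft minimum amplifies errors at low-cost actions, and the weight $v^{1-q}$ is largest at those same actions. This weight takes the place of an occupancy ratio.

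Write $\Phi(u,v)=vf(u/v)$ and $\psi(t)=tf'(t)-f(t)$, so that $\partial_v\Phi=-\psi(u/v)$. Explicitly,
$$\psi_q(t)=(t-1)^{q-1}\big(1+(q-1)t\big),\qquad \psi_{\log}(t)=t-1 .$$

**Corollary 3 (one test suffices).** For admissible $\Phi$ and all $v,w\in\mathcal U$,
$$D(u^*,w)\le\lambda\,D(u^*,v)+\mathbb E\big[\psi(u^*/w)\,(Y_v-w)\big].$$

The new iterate $w$ therefore need not approximate $\mathcal Tv$, which is the purpose of Bellman completeness. Its residual only needs a small correlation with one function. A small divergence in turn gives a good policy.

**Lemma 4.** With $\Phi=\Phi_q$, every $v\in\mathcal U$ satisfies $\mathrm{SubOpt}(\pi_v)\le16BH^3D(u^*,v)^{1/q}$.

The proofs are in Appendix A.

## 5 Upper bounds

**Audited soft value iteration.** In this section $\Phi=\Phi_q$. Set
$$\Lambda=\frac{16qH^3}\epsilon,\qquad\alpha=\frac{\Lambda^{-q}}{4H},\qquad T=\lceil2H\log(2\Lambda^q)\rceil .$$
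An *auditor* with step size $\eta$ takes $v,w\in\mathcal U$ and either accepts or returns a function $g:\mathcal Z\to[-1,1]$. A returned function is *correct* if $\mathbb E[g\,(Y_v-w)]\ge\eta$. Acceptance is correct if $\mathbb E[\psi_q(u^*/w)(Y_v-w)]\le\alpha$.

Audited soft value iteration (ASVI) starts from $v_0\equiv3/2$ and does the following for $j=0,\dots,T-1$.

1. Set $w=v_j$.
2. While the auditor, called on $(v_j,w)$, returns some $g$, replace $w$ by $w+\eta g$ clipped to $[1,2]$.
3. Set $v_{j+1}=w$.

Its output is $\hat\pi=\pi_{v_T}$.

**Proposition 5.** If all answers are correct, ASVI makes at most $J=T(1+\eta^{-2})$ calls and $\mathrm{SubOpt}(\hat\pi)\le\epsilon$.

**Rates.** The auditor does not know $u^*$, so it tests a set of functions that includes the required one.

**Theorem 6 (arbitrary classes).** Let $\mathcal F\subseteq[0,H]^{\mathcal Z}$ be a closed class of pseudo-dimension at most $d$ that contains $Q^*$. There is an auditor with which ASVI uses at most $\Lambda^{cq}(d+\log(1/\delta))$ tuples and achieves $\mathrm{SubOpt}(\hat\pi)\le\epsilon$ with probability at least $1-\delta$.

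This covers finite classes, with $d=\log_2|\mathcal F|$, and clipped linear classes of dimension $d$. The auditor searches over $\mathcal F$. For linear classes a linear program replaces the search.

**Theorem 7 (linear $Q^*$ in polynomial time).** Suppose $Q^*=\langle\theta^*,\phi\rangle$ for a known map $\phi:\mathcal Z\to\mathbb R^d$.

(a) There is an auditor with which ASVI uses $n\le(d\Lambda)^{cq}\log(1/\delta)$ tuples and achieves $\mathrm{SubOpt}(\hat\pi)\le\epsilon$ with probability at least $1-\delta$. Training, and evaluating $\hat\pi$ at a state, take time polynomial in $n$, $A$ and the bit length of the input numbers.

(b) If also $\|\phi\|_\infty\le1$ and $\sum_i|\theta^*_i|\le WH$ for a known $W\ge2$, then $(dW\Lambda)^{cq}$ statistical queries of tolerance $(W\Lambda)^{-cq}$ suffice for $\mathrm{SubOpt}(\hat\pi)\le\epsilon$.

A statistical query (Kearns, 1998) is a $[-1,1]$-valued function of a tuple, and its answer is any number within the tolerance of its mean. Part (a) assumes nothing about the kernel, the coverage, the norms of $\phi$ and $\theta^*$, or the feature covariance.

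**Proof ideas.** Each update lowers $\|\mathcal Tv_j-w\|_2^2$ by $\eta^2$, so the inner loop ends, and Corollary 3 then applies. In the linear case $\psi_q(u^*/w)$ is a polynomial of degree $q$ in the known vector $(1,\phi)/w$. The auditor tests all such polynomials that are bounded on its sample. Appendix B has the details and shows that small misspecification is tolerated.

## 6 A lower bound for statistical queries

**Theorem 8.** Let $\gamma\ge1/2$, $B\ge2^{12}$ and $\ell=\lfloor B/2^{12}\rfloor$, and let $d$ be large enough in terms of $B$. There is a family of MDPs with common states, actions, rewards, reference policy and features $\phi\in[-1,1]^d$, with the following properties.

- There are at most $e^{B/64}$ actions per state, and each member has $Q^*=\langle\theta^*,\phi\rangle$ with $\sum_i|\theta^*_i|\le2H$.
- Let a randomized algorithm make at most $d^{\ell/4}$ statistical queries of tolerance at least $d^{-\ell/4}$ and output any policy. Then on some member, with valid answers, its policy has $\mathrm{SubOpt}\ge H/16$ with probability at least $1/2$.

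Fix $H$ and a large $B$, take $\epsilon=1/10$, and let $d$ grow. Theorems 7(b) and 8 show that the query complexity is $d^{\Theta(H/\beta)}$, while $O(d)$ samples suffice by Theorem 6.

**Construction and proof idea.** Each action carries a string of about $d$ bits, and a hidden set of coordinates holds a noisy codeword. The function $Q^*$ is affine in the number of zeros in these coordinates. The zero codeword is rare and valuable, and all other codewords have nearly the same value. Some states typically offer an action with the zero codeword and others never do. For large $B$, the soft values of these two kinds of state differ by order $H$. Mixing them gives the continuation values needed to make $Q^*$ exactly linear. Yet any $\ell$ of the hidden coordinates look uniform and independent of the rewards. Appendix C gives the proof.

## 7 At large temperatures, the log loss stabilizes fitted iteration

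Let $\mathcal C\subseteq\mathcal U$ be a closed convex class of costs. Fitted soft Q-iteration with the Poisson log loss solves one convex problem per step, on the same $n$ tuples:
$$v_{j+1}\in\arg\min_{w\in\mathcal C}\sum_{i=1}^n\big[w(z_i)-Y_{v_j,i}\log w(z_i)\big]. \tag{3}$$
Let $\mathcal N$ be the size of a $1/n$-net of $\mathcal C$ in sup norm, so that $\mathcal N\le(1+2n)^d$ for a $d$-dimensional class. Put $\iota=\log(2\mathcal N/\delta)$ and $q_0=B+\sqrt{1+B^2}$.

**Theorem 9.** Let $\beta\ge4H/3$ and $u^*\in\mathcal C$. With probability at least $1-\delta$, for every $v_0\in\mathcal C$ and every $j$,
$$\|v_j-u^*\|_2^2\le2e^{-j/(4H)}+\frac{cH^2\iota}n,\qquad \mathrm{SubOpt}(\pi_{v_j})\le\frac{70H^4}\beta\,\|v_j-u^*\|_2^{2/q_0}.$$

The reason is that the first-order condition of (3) is the empirical form of the test in Corollary 3. This is the Pythagorean property of information projections (Csiszár, 1975). In this temperature range the exponent of $1/\epsilon$ in the sample size is $q_0\le1+4B/3$. The tabular bound of Liu (2026) has exponent $1+6B$, with a better dependence on $H$ when $B$ is small.

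The squared loss has no such guarantee, even with infinite data.

**Proposition 10.** For every $B>0$ there is $c_B>0$ such that the following holds for all large $H$, with $\beta=H/B$. There are a deterministic MDP and a line segment in $[0,H]^{\mathcal Z}$ with one endpoint $Q^*$ on which population least-squares soft Q-iteration fails. From every start other than $Q^*$ it converges to the opposite endpoint, whose policy has $\mathrm{SubOpt}\ge c_BH$.

Both proofs are in Appendix D.

## 8 Discussion

### 8.1 Limitations

The running time is polynomial only for bounded $H/\beta$, and our exponents and constants are far from practical. Theorem 8 shows that the growth of the degree is unavoidable for statistical queries on single transitions. It does not cover all algorithms, and it uses a number of actions exponential in $H/\beta$. We do not claim optimal dependence on $H$ or $\epsilon$.

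The data must come from the policy that defines the regularizer, because Lemma 2 and inequality (1) must refer to the same policy. ASVI also returns a function outside the given class. We do not know the smallest temperature at which one convex regression per step is enough.

### 8.2 Conclusion

When the data come from the reference policy, realizability of $Q^*$ is enough for KL-regularized RL under arbitrary stochastic transitions. For linear classes it gives a polynomial-time algorithm, and $H/\beta$ determines the degree in the statistical query model. The source of these results is a divergence in which soft control contracts as on-policy evaluation does. Whether the same degree is necessary with two actions per state remains open.

## A Proofs for Section 4

*Proof of Lemma 2.* The quantity $e^{-B\mathsf Mu(s)}$ is the $\pi_{\rm ref}$-average of $e^{-Bu(s,a)}$. By Jensen's inequality it suffices to show that $\Phi$ is convex as a function of $(x,y)=(e^{-Bu},e^{-Bv})\in[e^{-2B},e^{-B}]^2$.

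By the chain rule, the Hessian in $(x,y)$ is congruent to $\nabla^2\Phi+B\,\mathrm{diag}(\partial_u\Phi,\partial_v\Phi)$. Put $t=u/v$ and $b=Bv$. Multiplying this matrix by $v$ gives
$$N=f''(t)\begin{pmatrix}1&-t\\-t&t^2\end{pmatrix}+b\begin{pmatrix}f'(t)&0\\0&-\psi(t)\end{pmatrix},$$
so that
$$N_{11}=f''+bf',\qquad \det N=b\big[f''\,(t^2f'-\psi)-bf'\psi\big].$$
We check that $N_{11}>0$ and $\det N\ge0$ for $t\ne1$. Positive semidefiniteness at $t=1$ follows by continuity.

*The power divergence.* Here $f=(t-1)^q$ with $q$ even. Since $b(t-1)=B(u-v)\ge-B$,
$$N_{11}=q(t-1)^{q-2}\big(q-1+b(t-1)\big)>0 .$$
Also $t^2f'-\psi=(t-1)^q(1+qt)$. Since $b\le2B\le q-1$,
$$\det N=bq(t-1)^{2q-2}\big[(q-1)(1+qt)-b\,(1+(q-1)t)\big]\ge0 .$$

*The log divergence.* Here $f=t\log t-t+1$, and both $b$ and $bt=Bu$ are at most $3/2$. Since $t\log t\ge-1/e$, we have $tN_{11}=1+bt\log t>0$. Next,
$$G:=\frac tb\det N=1-t+t^2\log t-bt\,(t-1)\log t,$$
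where $(t-1)\log t\ge0$. For $t>1$, use $bt\le3/2$ and $\log t\ge2(t-1)/(t+1)$:
$$G\ge1-t+\big(t^2-\tfrac32t+\tfrac32\big)\log t\ge\frac{2(t-1)^3}{t+1}\ge0 .$$
For $t<1$, use $b\le3/2$ and $\log t\ge(t-1)/\sqrt t$:
$$G\ge1-t+\tfrac12t(3-t)\log t\ge(1-t)\big(1-\tfrac12\sqrt t\,(3-t)\big)\ge0 .$$
The last step holds because $x(3-x^2)\le2$ on $[0,1]$. ∎

*Proof of Theorem 1.* Fix $a\in[1,2]$, and for $x\in[1,2]$ write $\tilde x=(1-\gamma)a+\gamma x$. Then $\gamma x/\tilde x=1-(1-\gamma)a/\tilde x\le\lambda$. For $x,y\in[1,2]$,
$$\Phi_q(\tilde x,\tilde y)=\gamma\Big(\frac{\gamma y}{\tilde y}\Big)^{q-1}\Phi_q(x,y),\qquad \Phi_{\log}(\tilde x,\tilde y)=\gamma\int_y^x\frac{x-w}w\cdot\frac{\gamma w}{\tilde w}\,dw .$$
Since $\Phi_{\log}(x,y)=\int_y^x(x-w)\,dw/w$, both cases give $\Phi(\tilde x,\tilde y)\le\gamma\lambda\,\Phi(x,y)$.

The function $\Phi$ is jointly convex, being the perspective of a convex function. Let $g(s)$ be the right side of Lemma 2. Apply Jensen's inequality, then the bound just proved with $a=2-R$, then Lemma 2:
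$$\Phi(\mathcal Tu(z),\mathcal Tv(z))\le\mathbb E[\Phi(Y_u,Y_v)|z]\le\gamma\lambda\,\mathbb E[\Phi(\mathsf Mu(s'),\mathsf Mv(s'))|z]\le\gamma\lambda\,Pg(z).$$
Average over $\mu$, and use (1) and $\mathbb E_\mu g=D(u,v)$. ∎

*Proof of Corollary 3.* Convexity in the second argument gives, at every pair,
$$\Phi(u^*,w)\le\Phi(u^*,\mathcal Tv)+\psi(u^*/w)\,(\mathcal Tv-w).$$
Average over $\mu$ and apply Theorem 1 with $u^*=\mathcal Tu^*$. ∎

The next lemma sharpens the coverage bound of Liu (2026). As there, we bound a moment of the likelihood ratio and apply Hölder's inequality. Such moment bounds are analogues of the reverse Hölder inequalities for exponential martingales (Kazamaki, 1994).

**Lemma 11.** For every $B>0$ and $g:\mathcal Z\to[0,\infty)$, we have $\mathbb E_{\mu^*}g\le2\|g\|_{q_0}$, where $q_0=B+\sqrt{1+B^2}\le q$.

*Proof.* Let $p=q_0/(q_0-1)$, so that $(2p-1)/(p(p-1))=q_0-1/q_0=2B$. The function $-x^p\log x$ has second derivative $-x^{p-2}(p(p-1)\log x+2p-1)$, so it is concave on $[e^{-2B},1]$. Jensen's inequality at the points $x=e^{-Bu^*(s,a)}$ gives
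$$\sum_a\pi_{\rm ref}(a|s)\Big(\frac{\pi^*(a|s)}{\pi_{\rm ref}(a|s)}\Big)^pu^*(s,a)\le\mathsf Mu^*(s).$$
Along a reference trajectory put $L_t=\prod_{i\le t}\pi^*(a_i|s_i)/\pi_{\rm ref}(a_i|s_i)$ and $m_t=\mathbb E_{\rm ref}[L_t^p\,u^*(z_t)]$. The display gives $m_0\le2$ and $m_{t+1}\le\mathbb E_{\rm ref}[L_t^p\,P\mathsf Mu^*(z_t)]$. Since $u^*\ge1-\gamma+\gamma P\mathsf Mu^*$,
$$m_t\ge(1-\gamma)\,\mathbb E_{\rm ref}L_t^p+\gamma m_{t+1}.$$
Hence $(1-\gamma)\sum_t\gamma^t\mathbb E_{\rm ref}L_t^p\le2$. Now apply Hölder's inequality to $\mathbb E_{\mu^*}g=(1-\gamma)\sum_t\gamma^t\mathbb E_{\rm ref}[L_t\,g(z_t)]$. ∎

*Proof of Lemma 4.* Write $\pi=\pi_v$ and $D=D(u^*,v)$. Let $h(s)$ be the total variation distance between $\pi(\cdot|s)$ and $\pi^*(\cdot|s)$. From $(1-e^x)_+\le|x|$,
$$h(s)=\sum_a\pi^*\,(1-\pi/\pi^*)_+\le B\sum_a\pi^*\,|v-u^*|+B\,|\mathsf Mv-\mathsf Mu^*|(s).$$
On $[1,2]$ we have $|x-y|\le2\Phi_q(x,y)^{1/q}$. Thus $\|v-u^*\|_q\le2D^{1/q}$, and Lemma 2 gives the same bound for $\|\mathsf Mv-\mathsf Mu^*\|_q$. By Lemma 11, $\mathbb E_{\mu^*}h\le8BD^{1/q}$.

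Couple the two policies maximally until their actions first differ. This happens at time $t$ with probability at most $\mathbb E^{\pi^*}h(s_t)$. So their state occupancies are within total variation $\sum_t\gamma^{t+1}\mathbb E^{\pi^*}h(s_t)=\gamma H\,\mathbb E_{\mu^*}h$. Since $0\le h\le1$,
$$\mathbb E_{\mu^\pi}h\le(1+\gamma H)\,\mathbb E_{\mu^*}h=H\,\mathbb E_{\mu^*}h .$$
At every state,
$$\mathrm{KL}(\pi\|\pi^*)+\mathrm{KL}(\pi^*\|\pi)=B\sum_a(\pi^*-\pi)(v-u^*)\le2Bh. \tag{4}$$
By (2), $\mathrm{SubOpt}(\pi)\le2H^2\,\mathbb E_{\mu^\pi}h\le16BH^3D^{1/q}$. ∎

## B Proofs for Section 5

*Proof of Proposition 5.* Fix a stage with $v=v_j$. Clipping cannot increase the distance to $\mathcal Tv\in\mathcal U$. A correct update $w\mapsto w'$ therefore satisfies
$$\|\mathcal Tv-w'\|_2^2\le\|\mathcal Tv-w\|_2^2-2\eta\,\mathbb E[g(Y_v-w)]+\eta^2\le\|\mathcal Tv-w\|_2^2-\eta^2 .$$
The initial squared distance is at most $1$, so a stage has at most $\eta^{-2}$ updates. At acceptance, Corollary 3 gives $D(u^*,v_{j+1})\le\lambda D(u^*,v_j)+\alpha$. Since $D(u^*,v_0)\le1$,
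$$D(u^*,v_T)\le\lambda^T+2H\alpha\le\Lambda^{-q}.$$
Lemma 4 and $2B\le q$ give $\mathrm{SubOpt}(\hat\pi)\le\epsilon/2$. ∎

**A uniform deviation bound.** We use the following standard fact. Let $\mathcal H$ be a class of functions into an interval of length at most $2$, with pseudo-dimension at most $N$. For each tuple $x=(z,R,s')$ let $F_x$ be a $q$-Lipschitz map from that interval to $[-1,1]$. Then, with probability at least $1-\delta'$ over $m$ independent tuples,
$$\sup_{h\in\mathcal H}\big|(\hat{\mathbb E}-\mathbb E)F_x(h(z))\big|\le cq\sqrt{(N+\log(2/\delta'))/m}. \tag{5}$$
This follows from symmetrization, contraction, Dudley's integral with the packing bound of Haussler (1995), and bounded differences (Boucheron et al., 2013). A vector space of dimension $N$ has pseudo-dimension $N$, and clipping does not increase it (Anthony and Bartlett, 1999, Chapter 11).

**The sampling auditors.** Put $\eta=\alpha/(6q)$, so that $1/\eta\le\Lambda^{q+1}$. On $[1/2,2]$ we have $|\psi_q|\le2q$ and $|\psi_q'|=|tf''|\le2q^2$. In particular $g^*=\psi_q(u^*/w)/(2q)$ takes values in $[-1,1]$.

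Each call draws $m$ fresh tuples. It selects, from a class $\mathcal G\ni g^*$ determined by $w$, a function $\hat g$ whose empirical correlation with $Y_v-w$ is at least that of $g^*$. It returns $\hat g$ if this correlation is at least $2\eta$, and accepts otherwise.

Suppose all empirical correlations over $\mathcal G$ are within $\eta$ of their means. Then a returned function is correct. Acceptance implies $\mathbb E[g^*(Y_v-w)]\le3\eta=\alpha/(2q)$, so it is correct too. Given the earlier data, $v$ and $w$ are fixed. Whenever (5) applies with dimension $N$, a batch size
$$m=\big\lceil cq^2\eta^{-2}\big(N+\log(2J/\delta)\big)\big\rceil$$
therefore makes the first $J$ answers correct with probability at least $1-\delta$. We stop after at most $J$ calls, so at most $\Lambda^{cq}(N+\log(1/\delta))$ tuples are used.

*Proof of Theorem 6.* Take $\mathcal H=\{2-Q/H:Q\in\mathcal F\}$ and $\mathcal G=\{\psi_q(u/w)/(2q):u\in\mathcal H\}$. Let $\hat g$ maximize the empirical correlation. The map $u\mapsto\psi_q(u/w)(Y_v-w)/(2q)$ is $q$-Lipschitz, so (5) holds with $N=d$. Apply Proposition 5. ∎

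*Proof of Theorem 7.* Put $\bar\phi=(1,\phi)$ and $\bar\theta=(2,-\theta^*/H)$. Then $u^*/w=\langle\bar\theta,\bar\phi/w\rangle$. So $g^*$ is a polynomial of degree at most $q$ in $\bar\phi/w$. These polynomials form a space of dimension at most $N=(d+2)^q$.

(a) Over their coefficients, solve the linear program
$$\max_p\ \hat{\mathbb E}\big[p(\bar\phi/w)\,(Y_v-w)\big]\quad\text{subject to}\quad\big|p\big(\bar\phi(z_i)/w(z_i)\big)\big|\le1\ \ (i\le m).$$
Its objective is bounded and $g^*$ is feasible. Let $\hat g$ be an optimal polynomial clipped to $[-1,1]$. Clipping does not change it on the sample. Let $\mathcal G$ be the class of all clipped polynomials. Then (5) holds with dimension $N$, and Proposition 5 applies.

To evaluate an iterate at $z$, replay the stored updates on $\phi(z)$. A target needs at most $A$ such evaluations. To control bit lengths, round $w$ to a grid of mesh at most $\eta^2/4$ after each update, and compute targets to within $\eta/2$. The first rounding changes $\|\mathcal Tv-w\|_2^2$ by at most $\eta^2/2$, so it at most doubles the number of updates. The second is absorbed by increasing $m$ by a constant factor. All linear programs then have polynomial size.

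(b) The absolute values of the coefficients of $\psi_q$ sum to at most $q2^{q-1}$, and $\sum_i|\bar\theta_i|\le2W$. Hence the monomial coefficients of $\psi_q(\langle\bar\theta,\cdot\rangle)$ have absolute sum at most $(8W)^q$. Every monomial in $\bar\phi/w$ is bounded by $1$.

Put $\eta=\alpha/(3(8W)^q)$, and query the correlation of each monomial with $Y_v-w$ to tolerance $\eta$. If some answer has absolute value at least $2\eta$, return that monomial with the sign of the answer. Otherwise accept. In the latter case all true correlations are at most $3\eta$ in absolute value, so $\mathbb E[\psi_q(u^*/w)(Y_v-w)]\le\alpha$. All answers are correct, and at most $JN$ queries are made. ∎

**Remark 12 (misspecification).** Theorems 6 and 7 remain true if the class only contains some $Q\in[0,H]^{\mathcal Z}$ with $\mathbb E_\mu|Q-Q^*|\le H\alpha/(2q^2)$. Since $\psi_q$ is $2q^2$-Lipschitz, acceptance then certifies the required inequality with $2\alpha$ in place of $\alpha$. This gives $D(u^*,v_T)\le\frac32\Lambda^{-q}$, and the loss is still at most $\epsilon$.

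## C The code and the proof of Theorem 8

Put
$$\kappa=\lfloor B/64\rfloor\ge64,\qquad k=2^{14}\kappa,\qquad\zeta=\tfrac1{64},\qquad A=2^{\kappa+2}.$$
Then $\ell=\lfloor\kappa/64\rfloor$ and $\log A\le\kappa\le B/64$. For $y\in\mathbb F_2^k$ let $b(y)=\frac1k\sum_i(-1)^{y_i}$.

### C.1 The code

**Lemma 13.** There are $g_1,\dots,g_k\in\mathbb F_2^\kappa$ and $h\in\mathbb F_2^k$ such that the words $C(x,\sigma)_i=\langle g_i,x\rangle+\sigma h_i$, for $x\in\mathbb F_2^\kappa$ and $\sigma\in\mathbb F_2$, have the following properties.

(i) $|b(C(x,\sigma))|\le\zeta$ unless $(x,\sigma)=(0,0)$.

(ii) Any $\ell$ of the $g_i$ are linearly independent.

(iii) The set $E$ of sums of at most $\ell$ of the $g_i$, including the empty sum, has $|E|\le2^{\kappa/2}$.

*Proof.* The number of subsets of $[k]$ of size at most $\ell$ is at most $(ek/\ell)^\ell\le(2^{20}e)^{\kappa/64}\le2^{\kappa/2}$. This gives (iii) for every choice. Now choose the $g_i$ and $h$ uniformly at random. Each nonempty subset sums to zero with probability $2^{-\kappa}$, so (ii) fails with probability at most $2^{-\kappa/2}$. Each word with $(x,\sigma)\ne(0,0)$ is uniform. By Hoeffding's inequality, (i) fails with probability at most $2^{\kappa+2}e^{-k\zeta^2/2}=2^{\kappa+2}e^{-2\kappa}$. The two probabilities sum to less than one. ∎

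Let $\xi$ be uniform on $\mathbb F_2^\kappa\setminus E$, and define
$$\omega(x,0)=\mathbb E_\xi(-1)^{\langle\xi,x\rangle},\qquad\omega(x,1)=0 .$$
Then $\omega(0,0)=1$. A nontrivial character sums to zero over $\mathbb F_2^\kappa$, so all other values satisfy $|\omega|\le|E|/(2^\kappa-|E|)\le\zeta$.

Call $y$ *decodable* if $y=C(x,\sigma)+e$ with $e$ of Hamming weight at most $\zeta k/2$. By (i) and linearity, distinct pairs $(x,\sigma)$ give words that differ in at least $(1-\zeta)k/2$ positions. So $y$ determines $(x,\sigma)$, and we may write $\omega(y)=\omega(x,\sigma)$. Adding $e$ changes $b$ by at most $\zeta$. Hence
$$|b(y)-\omega(y)|\le3\zeta\qquad\text{for every decodable }y. \tag{6}$$
The proof does not need the noise $e$. It is included so that the data satisfy no exact linear equations that Gaussian elimination could find.

### C.2 The MDPs

**Index sets.** For large $d$ there is a prime $p\ge k$ with $d/(4k)\le p\le(d-2)/k$. Identify $[k]\times\mathbb F_p$ with a subset of $[d-2]$. The family is indexed by the graphs $S=\{(i,F(i)):i\in[k]\}$ of polynomials $F$ over $\mathbb F_p$ of degree at most $\ell$, each ordered by $i$. There are $p^{\ell+1}$ such sets, and any two share at most $\ell$ elements (Nisan and Wigderson, 1994).

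**States and features.** The states are all matrices $s\in\mathbb F_2^{A\times(d-2)}$ and two absorbing states, *good* and *bad*, each with one action. The reward is $1$ at the good state and $0$ elsewhere. At a matrix the actions are its rows, and $\pi_{\rm ref}$ is uniform. The features are
$$\phi(s,a)=\big((-1)^{s_{a,1}},\dots,(-1)^{s_{a,d-2}},1,0\big),\qquad\phi(\text{good})=(0,\dots,0,1),\qquad\phi(\text{bad})=0 .$$

**The candidate value function.** Put
$$\Delta=\frac{\gamma H}4\ge\frac H8,\qquad Q_0=\Delta\,\frac{1+\gamma/4}{1-\gamma/2}\in[\Delta,\tfrac52\Delta].$$
In member $S$, the *hidden word* $y$ of a row is its restriction to $S$. Define
$$Q(s,a)=Q_0+\Delta\,b(y)\in[0,\gamma H],\qquad Q(\text{good})=H,\qquad Q(\text{bad})=0 .$$
This function is linear in $\phi$, and its coefficients have absolute sum $\Delta+Q_0+H\le2H$.

For $\sigma\in\{0,1\}$ let $\nu_\sigma$ be the law of a matrix with independent rows generated as follows. The hidden word is $C(x,\sigma)+e$, where $x$ is uniform and $e$ is independent and uniform among words of weight at most $\zeta k/2$. All other entries are independent and uniform. The initial law is $\rho=\nu_0$.

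Let $\bar V_\sigma=\mathbb E_{\nu_\sigma}V_Q$. Under $\nu_1$ every row has $b\le2\zeta$. Under $\nu_0$ every row has $b\ge-2\zeta$, and with probability at least $1-e^{-4}$ some row has $x=0$ and so $b\ge1-\zeta$. Thus $\mathbb E_{\nu_0}\max_ab\ge7/8$. We also have $\max_aQ-\beta\log A\le V_Q\le\max_aQ$ and $\beta\log A\le H/64\le\Delta/8$. Therefore
$$\bar V_1\le Q_0+\tfrac14\Delta,\qquad\bar V_0\ge Q_0+\tfrac34\Delta. \tag{7}$$

**Transitions.** Suppose the chosen row has a decodable hidden word $y$. The chain moves to the good state with probability $(1+\omega(y))/4$ and to the bad state with probability $(1-\omega(y))/4$. With probability $1/2$ it moves to a fresh matrix drawn from $t_y\nu_0+(1-t_y)\nu_1$, where $t_y$ solves
$$t_y\bar V_0+(1-t_y)\bar V_1=Q_0+\tfrac12\Delta+\tfrac12H\big(b(y)-\omega(y)\big).$$
By (6), the last term has absolute value at most $12\zeta\Delta\le\Delta/4$. So $t_y\in[0,1]$ by (7). Rows that are not decodable are never reached. They move to the good state with probability $Q(s,a)/(\gamma H)$ and otherwise to the bad state.

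**Realizability.** At a decodable row,
$$\gamma PV_Q=\gamma\Big[\frac{1+\omega}4H+\frac12\Big(Q_0+\frac\Delta2+\frac H2(b-\omega)\Big)\Big]=\Delta\Big(1+\frac\gamma4\Big)+\frac\gamma2Q_0+\Delta b=Q_0+\Delta b .$$
The Bellman equation is immediate at all other pairs. Hence $Q^*=Q$.

### C.3 Indistinguishability

In the *null* MDP all matrices are drawn uniformly. Every row leads to the good state, the bad state or a fresh matrix with probabilities $1/4$, $1/4$ and $1/2$. We call this three-valued variable the *outcome*.

**Lemma 14.** Let $I$ be a set of columns with $|I\cap S|\le\ell$. If every matrix is restricted to $I$, a reference trajectory has the same law in member $S$ as in the null MDP.

*Proof.* Condition on the whole past and on the index $\sigma$ of the law from which the current matrix is drawn. Consider one row and a set $U\subseteq[k]$ with $|U|\le\ell$. Put $\chi_U=(-1)^{\sum_{i\in U}C(x,\sigma)_i}$.

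If $U\ne\emptyset$, then $\mathbb E_x\chi_U=0$ by Lemma 13(ii). For every such $U$, including the empty set, $\mathbb E_x[\omega(x,\sigma)\chi_U]=0$. Indeed, for $\sigma=1$ this is trivial, and for $\sigma=0$ the expectation equals $\mathbb P(\xi=\sum_{i\in U}g_i)=0$. Adding the independent noise multiplies these expectations by constants.

So the restricted row is uniform, and $\omega$ has conditional mean zero given it. The rows are independent, and the action is uniform and independent of them. The restricted matrix, the action and the outcome therefore have their null joint law, whatever the past and $\sigma$. Induction on time completes the proof. ∎

**Lemma 15.** Let $M=2^{2Ak}$. Let $\mathbb P_S$ and $\mathbb P_0$ be the laws of a data tuple in member $S$ and in the null MDP. Every $g$ with $|g|\le1$ satisfies
$$\sum_S(\mathbb E_Sg-\mathbb E_0g)^2\le M .$$
The same holds for the laws of the first transition of a reference trajectory.

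*Proof.* A tuple is the transition at an independent geometric time, so Lemma 14 applies in both cases. Call the action and the kinds of the two states (matrix, good or bad) the *label*. By Lemma 14 with $I=\emptyset$, the label has its null law.

Under $\mathbb P_S$, the entries outside $S$ are uniform and independent of everything else, given the label. So $L_S=d\mathbb P_S/d\mathbb P_0$ depends only on the label and on the at most $2Ak$ entries in the columns $S$. These entries are uniform under $\mathbb P_0$, so $L_S\le M$.

For $S'\ne S$, Lemma 14 with $I=S'$ gives
$$\mathbb E_0[L_SL_{S'}]=\mathbb E_SL_{S'}=\mathbb E_0L_{S'}=1 .$$
The functions $L_S-1$ are thus orthogonal in $L^2(\mathbb P_0)$, with squared norms at most $M$. Since $\mathbb E_Sg-\mathbb E_0g=\mathbb E_0[(L_S-1)g]$, Bessel's inequality gives the claim. ∎

*Proof of Theorem 8.* In member $S$, answer a query $g$ by $\mathbb E_0g$ whenever this is valid, and by $\mathbb E_Sg$ otherwise. Fix the algorithm's random seed and run it with the null answers. This produces queries and a policy $\hat\pi$ that do not depend on $S$. By Lemma 15, each null answer is invalid for at most $Md^{\ell/2}$ members. So on all but $Md^{3\ell/4}$ members, the algorithm outputs $\hat\pi$.

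Let $\hat\pi(\cdot|s)$ be its action distribution at time zero, and put $\Omega_S=\mathbb E_{s\sim\nu_0,\,a\sim\hat\pi}\,\omega(y)$. Apply Lemma 15 to the first transition, with
$$g=\hat\pi(a|s)\big(\mathbf 1\{s'=\text{good}\}-\mathbf 1\{s'=\text{bad}\}\big).$$
Here $\mathbb E_0g=0$ and $\mathbb E_Sg=\Omega_S/(2A)$. So $\Omega_S\le1/8$ for all but $256A^2M$ members.

Every policy satisfies $V^{\hat\pi}(s)\le\sum_a\hat\pi(a|s)Q^*(s,a)$. When $\Omega_S\le1/8$, (6) and (7) therefore give
$$\mathrm{SubOpt}(\hat\pi)\ge\bar V_0-Q_0-\Delta(\Omega_S+3\zeta)\ge\Delta\big(\tfrac34-\tfrac18-\tfrac3{64}\big)\ge\frac H{16}.$$
The numbers $M$, $A$ and $k$ depend only on $B$, and the family has at least $(d/(4k))^{\ell+1}$ members. For large $d$, the exceptional members are fewer than half of the family, for every seed. Averaging over the seed gives a member on which the algorithm fails with probability at least $1/2$. ∎

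## D Proofs for Section 7

### D.1 Proof of Theorem 9

Use $\Phi=\Phi_{\log}$. Its integral form gives $(x-y)^2/4\le\Phi_{\log}(x,y)\le(x-y)^2/2$ on $[1,2]^2$. Put $D_j=D(u^*,v_j)$.

*The value error.* For $v,w\in\mathcal C$ let $X_{v,w}=(u^*/w-1)(Y_v-w)$. Since $\mathcal C$ is convex and contains $u^*$, the objective (3) has nonnegative derivative at $v_{j+1}$ in the direction $u^*-v_{j+1}$. This says exactly that $\hat{\mathbb E}X_{v_j,v_{j+1}}\le0$.

We have $|X_{v,w}|\le|u^*-w|\le1$. Moving $v$ and $w$ by at most $1/n$ in sup norm changes $X_{v,w}$ by at most $4/n$. Apply Bernstein's inequality and a union bound over the $\mathcal N^2$ pairs of net points. With probability at least $1-\delta$, for all $v,w\in\mathcal C$,
$$\mathbb EX_{v,w}-\hat{\mathbb E}X_{v,w}\le c\Big(\|w-u^*\|_2\sqrt{\frac\iota n}+\frac\iota n\Big)\le\frac{D(u^*,w)}{4H}+\frac{cH\iota}n .$$
On this event, Corollary 3 gives
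$$\Big(1-\frac1{4H}\Big)D_{j+1}\le\lambda D_j+\frac{cH\iota}n .$$
Since $\lambda\le(1-1/(4H))^2$ and $D_0\le1/2$, iterating gives $D_j\le\frac12e^{-j/(4H)}+cH^2\iota/n$. The first claim follows from $\|v_j-u^*\|_2^2\le4D_j$.

*The policy.* Write $\varepsilon=v_j-u^*$ and $\pi=\pi_{v_j}$, and let $K(s)$ be the left side of (4). For $\tau\in[0,1]$, the policy $\pi_\tau\propto\pi^*e^{-\tau B\varepsilon}$ satisfies $\pi_\tau\le e^{2B}\pi^*\le5\pi^*$. Differentiating $\sum_a\pi_\tau\varepsilon$ in $\tau$ gives
$$K(s)=B^2\int_0^1\mathrm{Var}_{\pi_\tau}(\varepsilon)\,d\tau\le5B^2\sum_a\pi^*(a|s)\,\varepsilon(s,a)^2\le3 .$$
Pointwise, $\mu^\pi\le2\mu^*+2(\sqrt{\mu^\pi}-\sqrt{\mu^*})^2$. An occupancy is the law of the last pair of a geometrically stopped path. Data processing and the chain rule therefore give
$$\sum_z\big(\sqrt{\mu^\pi}-\sqrt{\mu^*}\big)^2\le\mathrm{KL}(\mu^*\|\mu^\pi)\le H\,\mathbb E_{\mu^*}K .$$
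Hence $\mathbb E_{\mu^\pi}K\le(2+6H)\,\mathbb E_{\mu^*}K\le7H\,\mathbb E_{\mu^*}K$. By (2), Lemma 11 and $|\varepsilon|\le1$,
$$\mathrm{SubOpt}(\pi)\le35\beta H^2B^2\,\mathbb E_{\mu^*}\varepsilon^2\le\frac{70H^4}\beta\big(\mathbb E_\mu\varepsilon^2\big)^{1/q_0}.\qquad∎$$

### D.2 Proof of Proposition 10

Let $\chi=\tanh(B/4)$ and $m=\lceil8/\chi^2\rceil$. The MDP has levels $-m,\dots,m$, starts at level $-m$, and advances one level per step. Each level $i\le0$ has one state. The state at level $0$ has two actions, $+$ and $-$, with uniform reference policy. They lead to separate branches, which end in absorbing states at level $m$. All other states have one action.

The reward is $1/2$ for the action $+$ and at every state of its branch, and $0$ elsewhere. Thus $Q^*(0,+)=H/2$, $Q^*(0,-)=0$, and $\pi^*(\pm|0)=(1\pm\chi)/2$.

Put $t_i=1-|i|/m$. Let $\phi=t_i$ at level $i\ne0$, and $\phi(0,\pm)=1\pm\chi/2$. The segment consists of $Q_\theta=Q^*+\theta\phi$ for $0\le\theta\le H/4$, and it lies in $[0,H]^{\mathcal Z}$. The population least-squares update $\theta^+$ is the projection onto $[0,H/4]$ of
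$$\frac{\gamma\,\mathbb E_\mu[\phi\,P(V_{Q_\theta}-V^*)]}{\mathbb E_\mu\phi^2}.$$
Write $\pi^*\phi(s)=\sum_a\pi^*(a|s)\phi(s,a)$. Convexity of $Q\mapsto V_Q$ gives $V_{Q_\theta}-V^*\ge\theta\,\pi^*\phi$. Since $\phi\ge0$,
$$\theta^+\ge\min\{H/4,\ \varrho\theta\},\qquad\varrho=\frac{\gamma\,\mathbb E_\mu[\phi\,P\pi^*\phi]}{\mathbb E_\mu\phi^2}.$$
Level $i<m$ has $\mu$-mass $\gamma^{i+m}/H$, and $\phi=0$ at level $m$. As $H\to\infty$ with $B$ fixed,
$$H(\varrho-1)\,\mathbb E_\mu\phi^2\ \longrightarrow\ \sum_{i=-m}^{m-1}t_i(t_{i+1}-t_i)+t_{-1}\frac{\chi^2}2-\frac{\chi^2}4=\frac{\chi^2}4-\frac{1+\chi^2/2}m>0 .$$
So $\varrho>1$ for large $H$. From every $\theta>0$ the iterates reach $H/4$ and stay there.

At $\theta=H/4$ the log-odds of the action $+$ is $B/2+B\chi/4$, whereas the optimal log-odds is $B/2$. By (2), the loss is $\gamma^mH/B$ times a positive KL divergence that depends only on $B$. This is at least $c_BH$. ∎
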